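# STRONG POLYNOMIAL-TIME SOLVABILITY OF SINGLE SOURCE UNCAPACITATED CONCAVE COST FLOW PROBLEMS ON COMPOSITE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single source uncapacitated minimum concave cost flow problem is solved in strongly polynomial time on a class of networks with any number of nonlinear arcs. The building blocks are linear networks and planar networks with their sinks on a fixed number of faces. They are assembled, in a given way, by a fixed number of rounds of series-parallel substitution and of gluing at a fixed number of nodes. A fixed number of further arcs may be added anywhere. In particular, the problem is strongly polynomial for treewidth two, whereas it is NP-hard for treewidth three. For the general capacitated problem, the number of cost evaluations needed is determined, up to a polynomial factor, by a problem with a single parameter.

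## 1. The Problem

Consider a directed graph $G$ with $n$ arcs and no isolated nodes. Each node $v$ has a demand $d_v$, and the demands add up to zero. Each arc $e$ has a capacity $q_e\le\infty$ and a concave cost $g_e:R_+\to R_+$ with $g_e(0)=0$. Such a cost is nondecreasing and subadditive. The minimum concave cost network flow problem is

$$\text{MCCNFP}\qquad \min\sum_e g_e(x_e)\quad\text{s.t.}\quad \sum_{e\text{ enters }v}x_e-\sum_{e\text{ leaves }v}x_e=d_v\ \ \forall v,\qquad 0\le x_e\le q_e\ \ \forall e.$$

Nodes of positive demand are *sinks*. In the single source uncapacitated (SSU) case, all $q_e$ are infinite and only one node $s$ has negative demand. We then delete the nodes of zero demand that cannot be reached from $s$. In a feasible instance, every concave nondecreasing objective attains its minimum at a flow carried by a spanning arborescence rooted at $s$ [17].

The costs are given by an evaluation oracle. A deterministic algorithm is *strongly polynomial* if its numbers of arithmetic operations, comparisons and evaluations are bounded by a polynomial in $n$. For explicit piecewise linear costs, the polynomial may also depend on the number of pieces.

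The SSU problem is NP-hard, and its known tractable cases come mainly from two methods.

The first is parametric programming, which requires few nonlinear arcs. It handles one such arc [9], [10], and any fixed number $k$ of them, a problem called FP($k$) [15]. Tuy [14] gave a short proof through the production-transportation problem PTP($r$), in which $r$ factories with a joint concave cost serve $m$ customers at linear costs. He showed that $(m+1)^{r(r-1)/2}$ candidate solutions suffice.

The second is dynamic programming, which typically requires the extreme flows to take few values. The send-and-split method of Erickson, Monma and Veinott [6] is strongly polynomial for uncapacitated planar networks whose sources and sinks lie on a fixed number of faces. Ward [16] treated a restricted class of series-parallel networks with several commodities. Ahmed et al. [1] treated directed grids with a fixed number of rows.

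We consider networks on which both requirements fail. A graph is *series-parallel* if, with directions ignored, it has no $K_4$ minor, or equivalently has treewidth at most two. Fix $k$. A network has *depth* 0 if all its costs are linear, or if it has a plane drawing with its sinks on at most $k$ faces. It has depth at most $\ell+1$ if it is the union of any number of arc-disjoint *parts* of depth at most $\ell$, arranged in one of two ways:

- **(G)** At most $k$ nodes belong to more than one part.
- **(S)** Each part has two *ends*, which include all the nodes it shares with other parts. The graph with one edge between the ends of each part is series-parallel.

Deleting arcs or nodes does not increase the depth.

**Theorem 1.** *Fix $k$ and $\ell$. Let $G$ consist of a network $G_0$ of depth at most $\ell$, given with its decomposition, and of at most $k$ extra arcs with arbitrary ends. Let $y$ be the vector of flows on the extra arcs, and let $h$ be concave, nondecreasing and given by an oracle. Then the SSU problem with objective*

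$$h(y)+\sum_{e\in G_0}g_e(x_e) \tag{1}$$

*is solvable in strongly polynomial time.*

FP($k$) and PTP($r$) are cases in which $G_0$ is linear. The single source case of the planar theorem of [6], which is used in the proof, is the other case of depth 0, without extra arcs. The grids of [1] are not covered.

**Corollary 1.** *For fixed $k$, the SSU problem with concave costs on all arcs is strongly polynomial on networks that become series-parallel after deleting $k$ arcs, and on networks of treedepth at most $k$.*

*Proof.* A series-parallel network arises by (S) from its arcs. Treedepth at most $k$ means that the nodes form a rooted forest with at most $k$ levels in which every arc joins a node to an ancestor. The arcs meeting the subtree of a node arise by (G) from single arcs and the corresponding networks of its children. Both decompositions can be found by enumeration. □

The proof of Theorem 1 uses a criterion that holds for the general MCCNFP. A *frame* is a feasible instance in which the costs of certain arcs, called nonlinear, are left unspecified and the other costs are linear. Give one nonlinear arc $e$ the cost $tx_e$, and give the other nonlinear arcs any concave costs. The optimal value is a piecewise linear function of $t\ge0$. Let $\beta$ be the largest number of pieces obtainable in this way.

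**Theorem 2.** *The worst-case number of evaluations that a deterministic algorithm needs to solve MCCNFP on a frame is at least $\beta-2$ and at most $O(\beta n^4\log^2n)$. MCCNFP is strongly polynomial on a class of frames if and only if $\beta$ is polynomially bounded on the class and the problem is strongly polynomial there for explicit piecewise linear costs.*

Magnanti and Stratila [11] showed that polynomially many linear pieces always suffice for an approximate solution. Theorem 2 concerns exact solutions.

Finally, the $k$ arcs in Corollary 1 cannot be replaced by even one node.

**Theorem 3.** *The SSU problem is weakly NP-hard on planar acyclic networks that become series-parallel when the source is deleted, even if each cost is linear or a fixed charge. With oracle costs, it requires $2^{\Omega(n)}$ evaluations on such networks.*

These networks have treewidth at most three.

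Section 2 proves Theorem 2. Section 3 contains the central step, which extends the count of [14] from factories to supply paths with arbitrarily many concave arcs. Sections 4 and 5 prove Theorem 1, and Section 6 proves Theorem 3. Throughout, a *lower vertex* of a finite point set is a vertex of its lower convex hull with respect to the last coordinate.

## 2. Equivalent Piecewise Linear Problem

Let $X$ be a finite set, and consider the minimization over $X$ of

$$f_g(x)=c(x)+\sum_{e\in E(x)}g_e(z_e(x)),\qquad E(x)\subset\{1,\dots,n\}.$$

Here $g_e$ is concave on a known interval $[l_e,u_e]$ containing all the values $z_e(x)$. Assume that each $z_e(x)$ is the sum of a subfamily of $N\ge 2$ fixed real numbers. Assume also that, for every $e$ and all concave functions $\gamma_i$, the function

$$\varphi(t)=\min\Big\{tz_e(x)+c(x)+\sum_{i\in E(x)\setminus\{e\}}\gamma_i(z_i(x))\ \Big|\ x\in X,\ e\in E(x)\Big\} \tag{2}$$

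has at most $\beta$ linear pieces.

We refine interpolants from below, in the manner of Falk and Soland [7]. For each $e$, keep a subdivision of $[l_e,u_e]$, initially trivial. Let $\hat g_e\le g_e$ be the linear interpolant of $g_e$ at the subdivision points.

In each round, compute a minimizer $x$ of $f_{\hat g}$. If $f_{\hat g}(x)=f_g(x)$, then $x$ is optimal and we stop. Otherwise, consider each $e\in E(x)$ for which $z=z_e(x)$ is interior to a current interval $I$, and say that $z$ *hits* $I$. Among the points that hit the ancestors of $I$, let $z^-$ and $z^+$ be the nearest ones to the left and to the right of $z$. Subdivide $I$ at $z$ and at those of the points

$$z+\tfrac i2(z-z^\pm),\qquad i=1,2,3,4,$$

that are defined and lie in $I$.

**Proposition 1.** *The procedure stops after $O(n\beta N^2\log^2N)$ rounds, each using $O(n)$ evaluations. If the $g_e$ are nondecreasing, the bound on (2) is needed only for $t\ge0$ and for nondecreasing $\gamma_i$ with $\gamma_i(l_i)=g_i(l_i)$.*

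*Proof.* We construct a short certificate of optimality and charge each round to it, as in the witness set method of [3].

*The certificate.* Let $f^*=\min f_g$. Let $V_e$ consist of $l_e$, $u_e$ and all the values of $z_e$. Consider the families of concave functions $\gamma_e\le g_e$ which are linear between consecutive points of $V_e$, agree with $g_e$ at $l_e$ and $u_e$, and satisfy $f_\gamma\ge f^*$ on $X$. They form a nonempty compact set. Choose one that minimizes $\sum_e\sum_{v\in V_e}\gamma_e(v)$.

Let $v$ be a breakpoint of $\gamma_e$. Lowering $\gamma_e(v)$ slightly preserves concavity, so some $x$ has $z_e(x)=v$ and $f_\gamma(x)=f^*$. This $x$ attains the minimum in (2) for every $t$ between the two slopes of $\gamma_e$ at $v$. Hence $\varphi$ has a piece of slope $v$, and $\gamma_e$ has at most $\beta$ breakpoints. If $g_e$ is nondecreasing, then $\gamma_e$ has its maximum at $u_e$. It is therefore nondecreasing, and these values of $t$ are nonnegative.

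*The charge.* Call $l_e$, $u_e$ and the breakpoints of $\gamma_e$ *special*. We claim that every round but the last subdivides a closed interval containing a special point.

Suppose not. On each linear piece of $\gamma_e$, the function $g_e-\gamma_e$ is concave and nonnegative. So it is either zero throughout or positive in the interior. At each $z_e(x)$ we therefore have $\hat g_e=g_e\ge\gamma_e$ or $\hat g_e>\gamma_e$. Since the procedure does not stop, the second alternative occurs for some $e$. Then $f^*\ge f_{\hat g}(x)>f_\gamma(x)\ge f^*$, a contradiction.

There are at most $n(\beta+2)$ special points, and each lies in at most two intervals of any one generation. It remains to show that there are $O(N^2\log^2N)$ generations.

*The number of generations.* We use a lemma of Goemans (see [12]). If positive numbers $s_1,\dots,s_p$ are $\{0,\pm1\}$-combinations of $N$ numbers and $s_{i+1}\le s_i/2$, then $p=O(N\log N)$. To see this, regard the absolute values of the $N$ numbers as nonnegative unknowns subject to $s_i\ge2s_{i+1}$ and $s_p=1$. By Cramer's rule, a vertex of this polyhedron has coordinates at most $3^NN!$. Hence $2^{p-1}\le N3^NN!$.

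Now follow a nested sequence of intervals. Let $z^1<z^2<\cdots$ be the hits after which the next interval lies to the right of the hit, and put $s_i=z^i-z^{i-1}$. The interval following the hit $z^i$ has one of two properties:

- It lies beyond $z^i+2s_i$. Then $s_{i+1}\ge2s_i$.
- Its length is at most $s_i/2$. Then $s_j\le s_i/2$ for all $j\ge i+2$.

By the lemma, the second case occurs $O(N\log N)$ times in all, and the first occurs $O(N\log N)$ times in succession. Moves to the left are counted in the same way. □

*Proof of Theorem 2.* Let $X$ be the set of extreme flows. Each component of an extreme flow is the sum of a subfamily of the $O(n)$ numbers $d_v$ and $\pm q_e$ with $q_e$ finite. Any optimal flow can be made extreme by pushing flow around cycles. Proposition 1 thus gives the upper bound and the sufficiency of the two conditions. The second condition is clearly necessary, so only the lower bound remains.

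Choose an arc $e$ and costs for which $\varphi$ has $\beta$ pieces on $t\ge 0$, with slopes $v_1<\dots<v_\beta$. Put $\psi(z)=\max_t(\varphi(t)-tz)$, where $t$ runs over $0$ and the positive breakpoints of $\varphi$. Then $g_e=\psi(0)-\psi$ is an admissible cost with breakpoints $v_2,\dots,v_\beta$. With this cost, every flow costs at least $\psi(0)$, and for each $i$ some flow with $x_e=v_i$ attains this value.

An algorithm making fewer than $\beta-2$ evaluations misses two breakpoints. Take disjoint neighbourhoods of them that contain no evaluated point. Replacing $g_e$ by its chord on either neighbourhood changes no answer of the oracle, but forces every optimal $x_e$ into that neighbourhood. The output is wrong for one of these two instances. □

## 3. Parametric Problem on Chains

Let the indices $1,\dots,m$ be partitioned into linearly ordered sets $J_1,\dots,J_r$, called *chains*. Given weights $a_j>0$, consider

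$$\text{CP}(r)\qquad \min_{x\in\{0,1\}^m} f(x)=\sum_jc_jx_j+\sum_eg_e(z_e(x)),\qquad z_e(x)=b_e+\sum_jA_{ej}a_jx_j,$$

where the $g_e$ are concave and $A_{ej}\in\{0,\pm1\}$.

Any number of rows of $A$ may be constant on every chain. The remaining rows are grouped into *rails*, at most two for each chain. The rows of a rail of $J_i$ coincide outside $J_i$ and are constant on every other chain. On $J_i$ they are, up to a common sign, either all indicators of initial segments or all indicators of final segments. In particular:

$(*)$ *Each row is constant on every chain, apart from at most one step, of height 1, in one chain.*

In the application, a chain is a sequence of customers lying between two supply paths, and $x_j$ says which path serves customer $j$.

Put $Y_i(x)=\sum_{j\in J_i}a_jx_j$. For $t\in R^r$, let $x(t)$ be the lexicographically first minimizer of $f_t=f+\langle t,Y\rangle$.

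**Proposition 2.** *Assume only $(*)$. If $x(t)\ne x(t')$, then on some chain the support of one of these vectors strictly contains the support of the other.*

*Proof.* After a small lexicographic perturbation of $c$, the vectors $x=x(t)$ and $x'=x(t')$ are the unique minimizers of $f_t$ and $f_{t'}$. Put $\delta=x'-x$. Suppose that $\delta$ takes both signs on every chain where it is nonzero.

Changing the sign of $z_e$ where necessary, assume that $v_e=z_e(x')-z_e(x)\ge0$. Replace $g_e$ by its interpolant on the finite set of values of $z_e$. Choose supergradients $p_e$ at $z_e(x)$ and $p'_e$ at $z_e(x')$, equal if $v_e=0$. Then $P_e=p_e-p'_e\ge0$. Write $\tau_j=t_i-t_i'$ for $j\in J_i$.

*An exchange inequality.* Let $S$ be a nonempty subset of the support of $\delta$. Let $\delta_S$ be the restriction of $\delta$ to $S$, and put $u_e(S)=\sum_{j\in S}A_{ej}a_j\delta_j$. Add the inequalities $f_t(x+\delta_S)>f_t(x)$ and $f_{t'}(x'-\delta_S)>f_{t'}(x')$. With $z=z_e(x)$, $u=u_e(S)$ and $v=v_e$, row $e$ contributes

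$$g_e(z+u)+g_e(z+v-u)-g_e(z)-g_e(z+v).$$

Pairing these terms in the two possible ways bounds this both by $P_eu$ and by $P_e(v-u)$. Hence

$$0<2\sum_{j\in S}\tau_ja_j\delta_j+\sum_eP_e\big(v_e-|v_e-2u_e(S)|\big). \tag{3}$$

For $S=\{j\}$, the bound $P_eu$ shows that

$$Q_j=\tau_j+\sum_eP_eA_{ej}\quad\text{has the sign of }\delta_j. \tag{4}$$

*Averaging.* On each chain, divide the support of $\delta$ into *runs*, that is, maximal groups of consecutive elements of equal sign. A run $R$ has a sign $\varepsilon_R$, a weight $w_R=\sum_{j\in R}a_j$ and a common value $\tau_R$ of the $\tau_j$. Put

$$\sigma_{eR}=u_e(R)/w_R,\qquad \sigma_e=\sum_R\sigma_{eR}.$$

For $\theta>0$, form a random set $S_\theta$ by including each run of weight at most $\theta$ independently with probability $1/2$. Then

$$V_{e\theta}=v_e-2u_e(S_\theta)=\sum_{w_R>\theta}u_e(R)+\sum_{w_R\le\theta}\pm u_e(R),$$

with independent uniform signs. The right side of (3) vanishes for $S=\emptyset$. Take its expectation and integrate with respect to $d\theta/\theta^2$. Since $\int_w^\infty d\theta/\theta^2=1/w$, we obtain

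$$0<\sum_R\varepsilon_R\tau_R+\sum_eP_eI_e,\qquad I_e=\sigma_e-\int_0^\infty\big(\mathbb E|V_{e\theta}|-\mathbb EV_{e\theta}\big)\frac{d\theta}{\theta^2}. \tag{5}$$

Let $P_e>0$, so that $v_e>0$. Let $R_0$ be a heaviest run with $u_e(R_0)>0$. For $\theta\ge w_{R_0}$ we have $\mathbb EV_{e\theta}\le0$. Averaging over the sign of $R_0$ also gives $\mathbb E|V_{e\theta}|\ge u_e(R_0)$. The integrand is nonnegative for all $\theta$, so

$$I_e\le\sigma_e-\sigma_{eR_0},\qquad \sigma_{eR_0}>0. \tag{6}$$

*Moving each run to a zero of $Q$.* Consider two neighbouring runs, with $j$ the last index of the first and $j'$ the first index of the second. By (4), there is a unique $\lambda\in(0,1)$ with $\lambda Q_j+(1-\lambda)Q_{j'}=0$. By our supposition, every run $R$ has a neighbour. Choose one, and put $A^*_{eR}=\lambda A_{ej}+(1-\lambda)A_{ej'}$ for that pair. Then $\tau_R+\sum_eP_eA^*_{eR}=0$. With $\sigma_e^*=\sum_R\varepsilon_RA^*_{eR}$, this gives

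$$\sum_R\varepsilon_R\tau_R+\sum_eP_e\sigma^*_e=0. \tag{7}$$

We show that $I_e\le\sigma_e^*$ whenever $P_e>0$, so that (5) contradicts (7).

Suppose first that row $e$ has its step between two elements of one run $R$. For every other run $R'$, the number $\sigma_{eR'}=\varepsilon_{R'}A^*_{eR'}$ is an integer. The number $\sigma_{eR}$ lies strictly between two consecutive integers, one of which is $\varepsilon_RA^*_{eR}$. Thus $\sigma^*_e\ge\lfloor\sigma_e\rfloor$. The positive number $\sigma_{eR_0}$ is either an integer or congruent to $\sigma_e$ modulo 1, so (6) gives $I_e\le\lfloor\sigma_e\rfloor$.

Otherwise all the $\sigma_{eR}$ are integers, and (6) gives $I_e\le\sigma_e-1$. The number $\varepsilon_RA^*_{eR}$ can differ from $\sigma_{eR}$ only for two neighbouring runs with the step between them. These two differences are at most $1-\lambda$ and $\lambda$ in absolute value. Thus $\sigma^*_e\ge\sigma_e-1$. □

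**Corollary 2.** *Under $(*)$, the vector $x(t)$ is determined by its number of ones on each chain. It therefore takes at most $(m+1)^r$ values.*

This count does not tell us how to find these vectors. For that we use Proposition 1, which needs an algorithm for piecewise linear costs.

**Proposition 3.** *For fixed $r$, CP($r$) with explicit piecewise linear $g_e$ is strongly polynomial.*

*Proof.* Let $L$ be the total number of pieces. Fix a chain $J$, and hold the other variables fixed.

*A problem with three parameters.* Each term on rail $\kappa\in\{1,2\}$ of $J$ is a concave function of $S_e+\tau_\kappa$. Here $S_e$ is the sum of $a_jx_j$ over a segment of $J$, and $\tau_\kappa$ depends only on the other chains. Such a term is an affine function plus, for each breakpoint $b$, an expression

$$\min_{\xi\in\{0,1\}}w\xi(b-S_e-\tau_\kappa),\qquad w>0.$$

Call the variables of $J$ *items* of kind 0, with weights $w_j=a_j$. Call the new binary variables items of kind $\kappa$, and insert each in the order of $J$ at the boundary of its segment. Write $i\sim j$ if one of $i,j$ has kind 0 and lies in the segment of the other. For $\tau\in R^3$ put

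$$F_\tau(\xi)=\sum_i(\bar c_i-\tau_{\kappa(i)}w_i)\xi_i-\sum_{\{i,j\}:\,i\sim j}w_iw_j\xi_i\xi_j,$$

where $\kappa(i)$ is the kind of $i$, and $\bar c$ collects the linear coefficients that do not depend on $\tau$.

The terms $g_e$ outside these two rails depend on $J$ only through its total $Y$, and they do so concavely. At an optimal $x$, bound their sum from above by a tangent, of slope $-\tau_0$. It follows that $x$ stays optimal when its restriction to $J$ is replaced by that of any minimizer of $F_\tau$.

We can make this replacement on each chain in turn. It is therefore enough to find, for each chain, a polynomial list containing a minimizer of $F_\tau$ for every $\tau$, and then to try all combinations.

Insert the items from left to right. Represent a partial assignment by a point in $R^4$, consisting of the total chosen weight of each kind and its value of $F_0$. Its interaction with $\tau$ and with later items is linear in the first three coordinates. So after each insertion we need keep only one assignment for each lower vertex.

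It remains to bound the number of lower vertices. Each initial set of items defines a problem of the same form. After a small perturbation of $\bar c$, each lower vertex gives a different assignment that is the unique minimizer of some $F_\tau$. We count these.

*Comparing two minimizers.* Let $\xi,\xi'$ be the unique minimizers for $\tau,\tau'$. Put $\Delta=\tau'-\tau$ and $\omega_i=w_i(\xi_i'-\xi_i)$. Ignore the items with $\omega_i=0$, and call the others positive or negative according to the sign of $\omega_i$. Exchanging the values of $\xi$ and $\xi'$ on a nonempty set $S$ of items gives

$$\sum_{i\in S}\omega_iH_i(S)>0,\qquad H_i(S)=\Delta_{\kappa(i)}+\sum_{j\notin S,\ j\sim i}\omega_j. \tag{8}$$

In particular, $H_i=H_i(\emptyset)$ has the sign of $\omega_i$.

We claim that no four items of kind 1 have alternating signs. Suppose that some do. By reflection, assume that rail 1 uses final segments. For a position $p$, let $U(p)$ be $\Delta_1$ plus the sum of $\omega_j$ over the items of kind 0 to the right of $p$. Then $H_i=U(i)$ for kind 1.

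Whether or not we interchange $\xi$ and $\xi'$, there are items $i_1<i_2<i_3$ of kind 1 with signs $-,+,-$. Since $U(i_1)<0<U(i_2)$, some negative item $j$ of kind 0 lies between $i_1$ and $i_2$.

*Case 1: rail 2 uses final segments or is absent.* Interchanging if necessary, assume $\Delta_1\ge\Delta_2$. Let $S$ consist of the positive items between $j$ and $i_3$. It contains $i_2$. For $i\in S$ of kind 0 we have $H_i(S)\le H_j<0$. For the other $i\in S$ we have $H_i(S)\le U(i_3)<0$. This contradicts (8).

*Case 2: rail 2 uses initial segments.* For kind 2 we now have $H_i=C-U(i)$, with a constant $C$. Interchanging if necessary, assume $C\ge0$.

Let $b$ be the first position to the right of $i_2$ with $U(b)<0$. The items of kind 0 between $i_1$ and $b$ end with a maximal group of positive items, preceded by a maximal group of negative items. Let $a$ be the position just before the negative group, and let $o$ be a position between the two groups.

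We first check that $U(a)<C$. If no item of kind 0 lies between $i_1$ and $a$, then $U(a)=U(i_1)<0$. Otherwise $a$ separates two consecutive items of kind 0, and $H$ is positive at the first and negative at the second. Between them there must be a negative item of kind 1 or a positive item of kind 2. These give $U(a)<0$ and $C-U(a)>0$, respectively.

Let $S^+$ consist of the positive items of kinds 0 and 1 between $a$ and $b$. Let $S^-$ consist of the negative items of kinds 0 and 2 between $a$ and $b$. Let $q$ be $\Delta_0$ plus the sum of $\omega$ over the items of kind 1 to the left of $o$ and of kind 2 to the right of $o$, omitting those in $S^+\cup S^-$. The items of kind 0 in $S^+$ lie to the right of $o$, and those in $S^-$ to the left. Comparing terms gives

$$\begin{array}{lll}
i\in S^+:& H_i(S^+)\le U(b)<0\ \text{ for kind 1},& H_i(S^+)\le q\ \text{ for kind 0};\\
i\in S^-:& H_i(S^-)\ge C-U(a)>0\ \text{ for kind 2},& H_i(S^-)\ge q\ \text{ for kind 0}.
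\end{array}$$

Thus (8) requires $q>0$ for $S^+$ and $q<0$ for $S^-$. This contradiction proves the claim.

Consequently, no four items of kind 1 carry both patterns 1010 and 0101 among the unique minimizers. Sauer's lemma [13] says that a family of binary vectors of length $L$ which shows all 16 patterns on no four coordinates has $O(L^3)$ members. This bounds the number of patterns of kind 1, and by symmetry of kind 2. Given both patterns, each item of kind 0 is decided by a threshold on $\tau_0$. There are therefore $O(L^6m)$ unique minimizers. □

**Proposition 4.** *For fixed $r$ and oracle costs, a list containing a minimizer of $f_t$ for every $t\in R^r$ can be computed in strongly polynomial time. Each member is either some $x(t)$ or is constant on every chain.*

*Proof.* Fix a row $e$. If it has a step, cut its chain in two at that step. Property $(*)$ persists, and $z_e$ becomes an affine function of at most $r+1$ chain totals. By Corollary 2, the function (2) has at most $(m+1)^{r+1}$ pieces. Propositions 1 and 3 therefore solve CP($r$) in strongly polynomial time. Fixing variables leaves a problem of the same form, so we can also compute $x(t)$.

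Now use the familiar hull construction, going back to [5] for one parameter. Start with the vectors that are constant on every chain. Their values of $Y$ are the corners of a box containing all the values of $Y$. For each facet of the lower hull of the current points $(Y,f)$, of slope $-t$, compute $x(t)$, and add it if it lies strictly below the hyperplane of the facet. There are at most $(m+1)^r$ additions. When none is possible, every point lies on or above the hull, so the list has the required property. □

## 4. Series-Parallel Networks

A *link* with ends $u,v$ represents a subnetwork attached at these two nodes. It has a *load* $D\ge0$ and some of the following states.

- *Directed from $u$ to $v$.* It draws $D+z$ at $u$ and delivers $z\ge0$ at $v$, at a concave cost $g_{uv}(z)$ given by an oracle.
- *Directed from $v$ to $u$*, in the same way.
- *Split*, according to an *option* $(\alpha,c)$ from an explicit list. It draws $\alpha\in[0,D]$ at $v$ and $D-\alpha$ at $u$, at cost $c$.

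A *link system* is a graph of links with a source and node demands. A *solution* assigns states so that the directed links form a spanning arborescence rooted at the source. This determines all the amounts $z$.

With all other states fixed, the cost outside a split link is concave in $\alpha$. We may therefore keep only the lower vertices of each option list, and we always do so. The size of a system includes the number of its options.

Two auxiliary links of zero load and zero cost will be useful. A *void* link has only the option $(0,0)$, so it can be inserted anywhere. A *rigid* link has only the two directed states, so a node can be replaced by several copies joined by a tree of rigid links. Neither operation changes the problem.

Two links, numbered 1 and 2, can be combined into one.

*In parallel*, the loads add, and the options are the pairwise sums. The cost in a given direction is the smaller of

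$$\min\{g^1(z+\alpha)+c\mid(\alpha,c)\text{ an option of link 2}\} \tag{9}$$

and the same expression with the two links interchanged.

*In series*, let the links join $u$ to $w$ and $w$ to $v$, where $w$ has degree two and is not the source. The load is $D_1+d_w+D_2$, and

$$g_{uv}(z)=g^1_{uw}(z+d_w+D_2)+g^2_{wv}(z). \tag{10}$$

Each option $(\alpha,c)$ of link 2 gives the option $(\alpha,\ c+g^1_{uw}(d_w+D_2-\alpha))$. The reverse direction and the options arising from link 1 are symmetric.

Expressions involving an unavailable state are omitted. In both compositions, the number of lower vertices among the options is at most the sum of the two previous numbers.

**Proposition 5.** *A link system with a series-parallel graph can be solved in strongly polynomial time. The same holds for evaluating the directed costs, and computing the options, of a link obtained by any sequence of series and parallel compositions.*

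*Proof.* Add void links to complete the graph to a 2-tree, that is, a maximal series-parallel graph. A 2-tree can be reduced to any prescribed edge by deleting nodes of degree two. Hence the system is a single composite link with the source as one end.

Suppose first that the costs are piecewise linear. The function (9) is concave and has only slopes of $g^1$, so it has no more pieces than $g^1$. A sum or minimum of two concave piecewise linear functions has at most as many pieces as the two together. All the composite links can thus be computed explicitly in strongly polynomial time.

Next we bound the number of pieces of (2). For a composite link $F$ and a direction, let $W(F)$ be the set of pairs

$$(\text{amount delivered by }F,\ \text{cost outside }F)$$

over the solutions that direct $F$ in that way. For the whole system, this set has at most one point. Let $F'$ be composed of $F$ and $F''$.

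If the composition is parallel, then $W(F)$ is the Minkowski sum of $W(F')$ and the options of $F''$.

If it is in series, the points of $W(F)$ are of two types. When $F'$ is directed, the lowest points arise from $W(F')$ by a horizontal shift and the addition of a concave function. This creates no new lower vertex. When $F'$ is split, $F''$ uses an option $(\alpha,c)$. The delivered amount is then affine in $\alpha$, and the least outside cost is $c$ plus a concave function of $\alpha$. Only the lower vertices among these options can give lower vertices of $W(F)$.

In both cases, the number of lower vertices grows by at most the length of the option list of $F''$. Descending to an original link, we see that $\beta$ is at most one more than the total number of options. Every delivered amount is a sum of demands, loads and numbers $\alpha$ or $D-\alpha$. Proposition 1 now proves the first assertion.

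Evaluating a directed cost of a composite link means solving its own system, with the source at one end and demand $z$ at the other. The options are then obtained from the composition rules. □

## 5. Construction of a Complete List

Following [14], associate with (1) the parametric problem

$$\text{P}(t)\qquad \min\ \langle t,y\rangle+\sum_{e\in G_0}g_e(x_e),\qquad t\ge0.$$

A list of feasible flows is *complete* if it contains a solution of P($t$) for every $t\ge0$. By separation, the vector $(y,\sum g_e)$ of any feasible flow then dominates a convex combination of the corresponding vectors from the list. Since $h$ is concave and nondecreasing, some member of the list minimizes (1). So it suffices to construct a complete list.

Below, *bounded* means bounded in terms of $k$ and $\ell$. To *guess* means to try all of polynomially many possibilities and discard the infeasible or inconsistent ones. Each step replaces the problem by a family of problems with two properties:

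- **(a)** Every solution of a member yields a feasible flow with the same $y$ and no greater cost.
- **(b)** For every $t\ge0$, some member has a solution whose value is at most the optimum of P($t$).

The union of complete lists for the members is then a complete list.

**Step 1: removing the linear parts.** Let $P$ be a linear part of depth 0. Let $B$ consist of the nodes it shares with the rest of $G$, together with $s$ if $s\in P$. The size of $B$ is bounded. Replace $P$ by arcs from each node of $B$ to each node it can reach in $P$, with the shortest path distance as unit cost. Path decomposition shows that this preserves (a) and (b).

The new part arises by (G) from stars and single arcs. After increasing $k$ and $\ell$, we may thus assume that all the parts of depth 0 are planar. For such networks we proceed by induction on $\ell$, for all fixed $k$ at once.

**Step 2: replacing parts by links.** To verify (b), fix $t$ and an optimal spanning arborescence $T$. We maintain a bounded node set $K$ and boundedly many *pending* parts, each meeting the rest of the network only in $K$. Initially $K$ consists of $s$ and the ends of the extra arcs, and $G_0$ is pending. Each extra arc is a link with one directed state and the option $(0,0)$. A pending part $P$ is treated in one of three ways.

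*Suppose that $P$ is formed by* (G). Add its shared nodes to $K$. Guess which of its parts contain an arc of $T$ entering a node of $K$. There are at most $|K|$ of them, and they become pending.

In each other part, delete the arcs entering $K$ and ignore the demands on $K$. Join a new source by extra arcs to the nodes of that part which lie in $K$. By induction, compute a complete list for this network. Record each member as a point $(b,c)$, where $b\in R^K$ gives the amounts drawn at $K$ and $c$ is the cost.

In fixed dimension, a Minkowski sum of polytopes has a number of vertices polynomial in the total number of vertices of the summands [8]. We can therefore compute the vertices of the sum of the convex hulls of these lists, adding one summand at a time. Guess a vertex $(b,c)$, add $b$ to the demands and $c$ to the cost, and remove these parts.

With the rest of $T$ fixed, the objective is concave and nondecreasing in $(b,c)$. The point given by $T$ dominates a convex combination of the vertices, so one vertex is at least as good. This proves (b).

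*Suppose that $P$ is formed by* (S). At most $|K|$ of its parts contain a node of $K$ other than their ends. These become pending, and their ends are added to $K$.

Each other part, with ends $u,v$, becomes a link whose load is its interior demand. Its cost $g_{uv}(z)$ is the optimum on that part with source $u$ and demand $z$ at $v$. This is a minimum of concave functions over arborescences, so it is concave. It can be evaluated by induction, and so can $g_{vu}$. The options come from a complete list computed as above, with $\{u,v\}$ in place of $K$.

The restriction of $T$ to such a part is rooted at $u$, at $v$, or at both. Hence (b) holds. The new links form a series-parallel graph.

*Suppose that $P$ is planar of depth 0.* The restriction of $T$ to $P$ is a forest with its roots in $K$. Call a node of this forest *key* if it lies in $K$, or if it has two children whose subtrees meet $K$. There are at most $2|K|$ key nodes.

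For a key node $v$ that is not a root, let $u$ be its nearest proper key ancestor. The *piece* of $v$ consists of the path from $u$ to $v$, without $u$, and all the subtrees disjoint from $K$ that hang from it. The piece of a root consists of the root and such subtrees. The pieces are connected and partition the nodes of $P$. Let $S_v$ be the set of sinks outside $K$ in the piece of $v$.

Make the drawing connected by dummy edges that divide no face. By planarity, no two pieces interlace around a face. The sinks on each of the $k$ faces therefore fall into boundedly many intervals, each contained in one piece. So we can guess the key nodes, the pairs $(u,v)$ and all the sets $S_v$.

Replace $P$ by one link for each pair $(u,v)$, with load equal to the demand of $S_v$. Its only state is directed from $u$ to $v$. Its cost $g_{uv}(z)$ is the least cost of sending, from $u$ within $P$, the demands of $S_v$ and $z$ further units to $v$. This is concave in $z$ and can be evaluated by [6]. Key nodes outside $K$ receive demand zero. For a root $v$, add the demand of $S_v$ to $d_v$, and add the least cost of serving $S_v$ from $v$ to the objective.

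The arcs of $T$ entering the nodes of a piece give a feasible flow for its subproblem, which proves (b). Superposing the flows of the subproblems proves (a), because the $g_e$ are subadditive.

Each treatment creates boundedly many pending parts of smaller depth. After boundedly many treatments we have polynomially many link systems. Each is a union of boundedly many series-parallel graphs that meet only in $K$.

**Step 3: reduction to ladders.** Give each of these graphs its own copies of the nodes of $K$, attached by rigid links. The system becomes one series-parallel graph together with boundedly many further links, among which we count the extra arcs. Redefine $K$ to consist of the source and the ends of the further links.

Complete the series-parallel graph to a 2-tree by void links. Using Proposition 5, merge parallel links and eliminate nodes of degree two outside $K$ for as long as more than three nodes remain.

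The triangles of the resulting 2-tree are the bags of a tree decomposition in which adjacent triangles share an edge. Every leaf triangle contains a node of degree two, so the number of leaves is bounded. Mark the triangles whose degree in the decomposition tree is not two, and mark one triangle containing each node of $K$.

The unmarked triangles form boundedly many paths. An unmarked triangle shares different edges with its two neighbours, since otherwise its third node would have degree two. Thus consecutive shared edges along such a path differ in exactly one node.

Give every marked triangle, and every shared edge along these paths, its own copies of its nodes. Join the copies of each node by rigid links along the decomposition tree. Place each link and each demand once, with the source and the further links at the marked triangles.

Each path has now become a *ladder*. This is a sequence of *columns* of two nodes, with a *rung* in each column and two *rails* joining consecutive columns. A missing rung is supplied by a void link. The ladders are disjoint, avoid the source, and meet other links only in their first and last columns. Only boundedly many links lie outside them.

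**Step 4: fixing the arborescence.** Let $T$ be the arborescence of an optimal solution of the link system for the given $t$. Guess the states of all the links outside the ladders. Whenever a split state is guessed, absorb it into the demands and the constant cost.

Consider one ladder. A *break* is a position between consecutive columns where at most one of the two rail links lies in $T$. The breaks divide the ladder into *blocks*. Within a block both rails lie in $T$, so at most one rung does. A block is *inner* if it is neither the first nor the last. A *gap* is either a break with no link in $T$ or an inner block with no rung in $T$.

There is at most one gap. Indeed, an inner block meets at most one link of $T$ on each side. If it is a gap, one of its rails must therefore be attached only on the left and the other only on the right. So no path of $T$ passes through a gap, and two gaps would separate some nodes from the source.

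The inner blocks that are not gaps thus form at most two *stretches*. Each stretch is connected in $T$, is entered by one link of $T$, and is left by at most one. Guess the first and last breaks, the gap, and the states of the links at these breaks and at those bounding the gap.

Replace each stretch, together with its entering link, by a single directed link. This link ends at the tail of the leaving link, or at any node of the stretch if there is no leaving link. Its cost is the optimum of the replaced series-parallel system as a function of the amount delivered. This is concave and can be evaluated by Proposition 5. Properties (a) and (b) are preserved.

At most three blocks of the ladder remain. In each, guess the rung in $T$, if there is one, and the node of each rail nearest to the source in $T$. Guess also the states of the rungs in these columns. The whole arborescence is now known.

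Setting these columns aside leaves a bounded number $r$ of subladders in all. In each subladder the two rails are directed paths of $T$, all the rungs are split, and no other link of $T$ meets an interior node of a rail. Only the options of these rungs remain to be chosen.

**Step 5: passage to CP($r$).** Name the rails of each subladder first and second, and let $\alpha$ be the amount that a rung draws from the second. For a rung with options $(\alpha_0,c_0),\dots,(\alpha_p,c_p)$, in increasing order of $\alpha$, introduce $p$ binary variables. The $i$-th has weight $\alpha_i-\alpha_{i-1}$ and cost $c_i-c_{i-1}$. The variables of a subladder, taken in the order of its rungs, form a chain.

The amount delivered by a link $e$ of $T$ is $b_e+\sum_jA_{ej}a_jx_j$. Here $A_{ej}$ is the indicator that the second end of the rung of $j$ lies below $e$ in $T$, minus the same indicator for its first end.

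A rail not containing $e$ lies either entirely below $e$ or not at all. Which of these holds does not change as $e$ moves along another rail. The part of its own rail that lies below $e$ is a final segment for all $e$ on that rail, or an initial segment for all of them. Hence the rows of $A$ have the form required in CP($r$). The extra arcs lie outside the ladders, so $y$ is an affine function of $Y$.

The options of a rung correspond to the patterns $1\cdots10\cdots0$. Any other pattern gives a point strictly above the lower hull of the options. By concavity, such a pattern occurs in no minimizer of any $f_t$. Every vector listed by Proposition 4 therefore represents a solution of the link system, and these solutions form a complete list.

*Proof of Theorem 1.* The algorithm has three stages.

1. Generate the problems CP($r$) by Steps 1–5.
2. Compute their lists by Proposition 4, and expand the members into flows of $G$.
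3. Evaluate (1) on these flows and select the best.

Properties (a) and (b) show that the result is optimal. Each problem arises from boundedly many guesses, and $r$ is bounded. The oracles introduced along the way are strongly polynomial and are nested only to a bounded depth. Hence the whole algorithm is strongly polynomial. □

*Remark.* The degree of the polynomial grows quickly with $k$ and $\ell$. No attempt has been made to reduce it.

## 6. Networks of Treewidth Three

*Proof of Theorem 3.* Let positive integers $a_1,\dots,a_m,b$ form an instance of Subset Sum, which is NP-complete [4]. We encode $(\sum a_ix_i-b)^2$, as in the hardness proof for half-products [2]. Choose an integer $M>2(b+1)\sum a_i$.

The nodes are $s$, $v_0$, and $u_i,v_i,w_i$ for $i=1,\dots,m$. The node $w_i$ has demand $a_i$, and $v_m$ has demand 1. There is an arc $(s,v_0)$ of zero cost, and stage $i$ has the following arcs.

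| Arc | Cost |
|---|---|
| $(v_{i-1},u_i)$ | fixed charge $2M+a_i^2-2(b+1)a_i$ |
| $(u_i,v_i)$ | $2a_i$ per unit |
| $(u_i,w_i)$ | zero |
| $(v_{i-1},v_i)$ | fixed charge $M$ |
| $(s,w_i)$ | fixed charge $M$ |

This network is planar and acyclic. Deleting $s$ leaves a chain of triangles with pendant nodes, which is series-parallel.

For an arborescence flow, put $x_i=1$ if $w_i$ is served through $u_i$, and $x_i=0$ otherwise. Call the flow *regular* if, for every $i$, the node $v_i$ is served through $u_i$ exactly when $x_i=1$. Every $x\in\{0,1\}^m$ gives a regular flow.

Stage $i$ always costs at least $2M-2(b+1)a_i$. If it violates regularity, this lower bound increases by $M$. So every irregular flow costs more than $2Mm$.

In a regular flow, stage $i$ costs

$$2M+x_i\Big(a_i^2-2ba_i+2a_i\sum_{j>i}a_jx_j\Big).$$

With $Y=\sum a_ix_i$, the total is $2Mm+Y^2-2bY$. The optimum is therefore $2Mm-b^2$ if and only if some subset has sum $b$. This proves NP-hardness.

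Now take $a_i=2^{i-1}$ and $b=2^m$, and give $(s,v_0)$ the unit cost $t\ge0$. Every irregular flow still costs more than the regular flow with $Y=0$. A regular flow costs

$$2Mm+t+Y^2-(2b-t)Y.$$

Each $Y\in\{0,\dots,2^m-1\}$ is the unique optimum for $t=2(b-Y)$. Thus $\beta\ge2^m$ for the frame in which all $5m+1$ arcs are nonlinear. By Theorem 2, at least $2^m-2$ evaluations are needed. □

## References

1. S. Ahmed, Q. He, S. Li and G. L. Nemhauser, *On the computational complexity of minimum-concave-cost flow in a two-dimensional grid*, arXiv:1602.08515 (2016).
2. T. Badics and E. Boros, *Minimization of half-products*, Mathematics of Operations Research **23** (1998), 649-660.
3. R. Bruce, M. Hoffmann, D. Krizanc and R. Raman, *Efficient update strategies for geometric computing with uncertainty*, Theory of Computing Systems **38** (2005), 411-423.
4. T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein, *Introduction to Algorithms*, MIT Press, 3rd edition, 2009.
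5. M. J. Eisner and D. G. Severance, *Mathematical techniques for efficient record segmentation in large shared databases*, Journal of the ACM **23** (1976), 619-635.
6. R. E. Erickson, C. L. Monma and A. F. Veinott, *Send-and-split method for minimum-concave-cost network flows*, Mathematics of Operations Research **12** (1987), 634-664.
7. J. E. Falk and R. M. Soland, *An algorithm for separable nonconvex programming problems*, Management Science **15** (1969), 550-569.
8. P. Gritzmann and B. Sturmfels, *Minkowski addition of polytopes: computational complexity and applications to Gröbner bases*, SIAM Journal on Discrete Mathematics **6** (1993), 246-269.
9. G. M. Guisewite and P. M. Pardalos, *A polynomial time solvable concave network flow problem*, Networks **23** (1993), 143-147.
10. B. Klinz and H. Tuy, *Minimum concave cost network flow problems with a single nonlinear arc cost*, in Network Optimization Problems, World Scientific, 1993, 125-143.
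11. T. L. Magnanti and D. Stratila, *Separable concave optimization approximately equals piecewise-linear optimization*, arXiv:1201.3148 (2012).
12. T. Radzik, *Fractional combinatorial optimization*, in Handbook of Combinatorial Optimization, Vol. 1, Kluwer, 1998, 429-478.
13. N. Sauer, *On the density of families of sets*, Journal of Combinatorial Theory A **13** (1972), 145-147.
14. H. Tuy, *Strong polynomial-time solvability of a minimum concave cost network flow problem*, Acta Mathematica Vietnamica **25** (2000), 209-217.
15. H. Tuy, S. Ghannadan, A. Migdalas and P. Värbrand, *The minimum concave cost network flow problem with fixed numbers of sources and nonlinear arc costs*, Journal of Global Optimization **6** (1995), 135-151.
16. J. A. Ward, *Minimum-aggregate-concave-cost multicommodity flows in strong-series-parallel networks*, Mathematics of Operations Research **24** (1999), 106-129.
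17. W. I. Zangwill, *Minimum concave cost flows in certain networks*, Management Science **14** (1968), 429-450.
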